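# A Sharp Parameter Barrier for Finite-Stage Frozen Resolvent Schemes in Split Generalized Equilibrium and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

The inertial viscosity algorithm of Farid, Ali, and Cholamjiak uses resolvents that are implicit in both arguments of a skew-symmetric bifunction $b$. We determine how far they can be replaced by resolvents in which the second argument is frozen. We consider all $k$-stage schemes with fixed coefficients and no memory between iterations, and we assume that $b$ satisfies a mixed Hölder condition of order $\nu\in(0,1]$. The answer is governed by an explicit exponent $E=E(k,\nu)$, with $E(2,\nu)=4/(2-\nu)$ and $E(k,1)=2k$. Under standard conditions on the other parameters, $k\ge2$ successive substitutions preserve strong convergence if the viscosity weights $\eta_n$ and resolvent parameters $r_n$ satisfy $r_n^E=o(\eta_n)$ and $\eta_n=o(r_n^2)$. Conversely, if $\eta_n\asymp n^{-\xi}$ and $r_n\asymp n^{-\zeta}$, with $0<\xi\le1$ and $\zeta\ge0$, then no $k$-stage scheme converges strongly on the whole class unless $2\zeta<\xi<E\zeta$. If $r_n$ stays in a compact subinterval of $(0,\infty)$, every consistent scheme has unbounded orbits on a planar problem with bilinear data of arbitrarily small norm.

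## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $B:H_1\to H_2$ is a nonzero bounded linear operator. Given $D:C\to H_1$, the variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Dp,y-p\rangle\ge0,\quad\forall y\in C.\tag{1}$$

We write $\Omega$ for its solution set. Given $G_1,b_1:C\times C\to\mathbb R$, the generalized equilibrium problem (GEP) asks for $p\in C$ with

$$G_1(p,y)+b_1(y,p)-b_1(p,p)\ge0,\quad\forall y\in C.\tag{2}$$

For $b_1=0$ this is the equilibrium problem of Blum and Oettli [1]. In the split problem one is also given $G_2,b_2:Q\times Q\to\mathbb R$, and one requires in addition that $Bp\in Q$ and

$$G_2(Bp,y)+b_2(y,Bp)-b_2(Bp,Bp)\ge0,\quad\forall y\in Q.\tag{3}$$

Let $\Gamma$ be the solution set of (2)–(3), and put $\Theta=\Gamma\cap\Omega$.

In 2021, Farid et al. [2] proposed to approximate a point of $\Theta$ by

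$$\begin{aligned}t_n&=x_n+\theta_n(x_n-x_{n-1}),\\ u_n&=T^{(G_1,b_1)}_{r_n}\big(t_n+\lambda_nB^*(T^{(G_2,b_2)}_{r_n}-I)Bt_n\big),\\ x_{n+1}&=\eta_ng(x_n)+(1-\eta_n)P_C(u_n-\delta_nDu_n),\end{aligned}\tag{4}$$

where $g$ is a contraction and $x=T_r^{(G,b)}z$ is the point of $C$ (or of $Q$) for which

$$G(x,y)+b(y,x)-b(x,x)+\tfrac1r\langle y-x,x-z\rangle\ge0\tag{5}$$

for all $y$ in that set. Their strong convergence theorem assumes $\liminf r_n>0$.

In (5), the convex function $b(\cdot,x)$ depends on the unknown. The natural way to remove this dependence is to freeze the second argument at a known point $w$. This gives the *frozen resolvent* $x=S_r(z;w)$, defined by

$$G(x,y)+b(y,w)-b(x,w)+\tfrac1r\langle y-x,x-z\rangle\ge0.\tag{6}$$

It is a proximal step when $G=0$, and a forward–backward step when $b(y,w)=\langle Aw,y\rangle$.

For $G=0$, two successive frozen steps form the extragradient method for equilibrium problems [3, 4], whose viscosity versions converge under a Lipschitz-type condition or with a line search [5]. For monotone inclusions, Tran-Dinh [6] analyzes the two-step method when the implicit operator is 3-cyclically monotone. General monotone operators are handled by Tseng [7], who evaluates $A$ outside the resolvent, and by Malitsky and Tam [8] and Cevher and Vũ [9], who use the preceding iteration. Recently, Sulaver [10] showed that in viscosity iterations with *exact* equilibrium resolvents $r_n$ may vanish provided $\eta_n=o(r_n^2)$, and that the exponent $2$ is sharp.

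Motivated by these results, we ask what remains of the theorem in [2] when each resolvent in (4) is replaced by a fixed combination of $k$ frozen ones. For bifunctions $b_i$ satisfying a mixed Hölder condition of order $\nu$ (Assumption 2 below), put

$$E=E(k,\nu)=\frac{2\left(1+\sum_{i=0}^{k-2}\nu^i\right)}{2-\nu^{k-1}}.\tag{7}$$

Theorem 1 shows that plain successive substitution converges strongly when

$$r_n^{E}=o(\eta_n),\qquad \eta_n=o(r_n^2).\tag{8}$$

Theorem 2, our principal result, shows that for power schedules neither exponent can be improved by any choice of fixed coefficients. The exponent $2$ and the example behind it come from [10]. To our knowledge, the exponent $E$ and its optimality among all $k$-stage schemes are new. The obstruction needs both bifunctions in (2): it is absent when $b_i=0$, and it can be passed when $G_i=0$ (Proposition 1).

Our lower bound is in the spirit of Ryu's impossibility theorem for resolvent splittings [11]. It does not cover methods with memory, adaptive coefficients, an unbounded number of stages, or separate evaluations of $A$.

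## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $a_n\asymp a_n'$ if $a_n/a_n'$ stays between two positive constants. The letter $c$ denotes positive constants that may change from line to line. In this section, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $G,b:C\times C\to\mathbb R$. The first assumption is that of [2].

**Assumption 1.**

1. $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for all $x,y\in C$.
2. $G(\cdot,y)$ is weakly upper semicontinuous, and $G(x,\cdot)$ is convex and lower semicontinuous.
3. $b$ is weakly continuous on $C\times C$, and $b(\cdot,y)$ is convex.
4. $b(x,x)-b(x,y)+b(y,y)-b(y,x)\ge0$ for all $x,y\in C$ (skew-symmetry).

**Assumption 2.** Let $\nu\in(0,1]$ and $\omega(t)=\max\{t^\nu,t\}$. There is $\ell>0$ such that, for all $y,y',w,w'\in C$,

$$|b(y,w)-b(y',w)-b(y,w')+b(y',w')|\le\ell\,\|y-y'\|\,\omega(\|w-w'\|).\tag{9}$$

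For $b(y,w)=\langle Aw,y\rangle$, condition (9) holds whenever $A$ is the sum of a $\nu$-Hölder mapping and a Lipschitz mapping.

**Lemma 1** (see [1, 12]). *Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper semicontinuous along segments in its first argument, and convex and lower semicontinuous in its second. For every $r>0$ and $z\in H$ there is exactly one $x\in C$ with $F(x,y)+r^{-1}\langle y-x,x-z\rangle\ge0$ for all $y\in C$. The set $\{p\in C:F(p,\cdot)\ge0\}$ is closed and convex.*

Under Assumption 1, this lemma applies to $G(x,y)+b(y,w)-b(x,w)$ and to $G(x,y)+b(y,x)-b(x,x)$. Hence $S_r(z;w)$ is well defined for $z\in H$ and $w\in C$, and the solution set $\operatorname{Sol}(G,b)$ of the GEP is closed and convex.

**Lemma 2** (see [13]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nc_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and $\limsup c_n\le0$. Then $a_n\to0$.*

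**Definition 1.** A *$k$-stage scheme* consists of a real lower triangular $k\times k$ matrix $X$ with positive diagonal, a real strictly lower triangular $k\times k$ matrix $Y$, and a vector $\beta\in\mathbb R^k$ with $\beta^{\mathsf T}\mathbf 1\ne0$, where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Given $z\in H$ and $r>0$, it computes, for $l=1,\dots,k$,

$$\begin{aligned}z_l&=z+\sum_{i<l}X_{li}h_i,& w_l&=P_C\Big(z+\sum_{i<l}Y_{li}h_i\Big),\\ y_l&=S_{rX_{ll}}(z_l;w_l),& h_l&=(y_l-z_l)/X_{ll},\end{aligned}\tag{10}$$

and returns $U_r^{(G,b)}z=P_C\big(z+\sum_l\beta_lh_l\big)$.

Thus the centers, the freezing points, and the output are arbitrary fixed affine combinations of $z$ and the earlier $y_i$, the last two being projected onto $C$. This is the format of semi-implicit Runge–Kutta methods [14]. The consistency condition $\beta^{\mathsf T}\mathbf 1\neq0$ excludes nothing useful (Remark 2). The *substitution scheme* is

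$$y_0=P_Cz,\qquad y_l=S_r(z;y_{l-1}),\qquad U_r^{(G,b)}z=y_k.\tag{11}$$

It corresponds to $X=I$, $Y_{l,l-1}=1$ with all other entries of $Y$ zero, and $\beta=(0,\dots,0,1)^{\mathsf T}$.

Put $\sigma_l=\sum_{i=0}^{l-1}\nu^i$, so that $\sigma_0=0$ and $\nu^l=1-(1-\nu)\sigma_l$. Then

$$E(k,\nu)=\frac{2(1+\sigma_{k-1})}{1+(1-\nu)\sigma_{k-1}}.\tag{12}$$

Hence $E(1,\nu)=2$, the exponent increases strictly with $k$, and $(1-\nu)E<2-\nu$.

We shall use the familiar trade of Hölder continuity for Lipschitz continuity with an additive error (compare [15]). If $e>0$, $(1-\nu)e\le2$, and $0<r\le\min\{1,1/(4\ell)\}$, then

$$r\ell\,\omega(t)\le t/4+c\,r^{e/2},\quad\forall t\ge0.\tag{13}$$

Indeed, $r\ell\omega(t)>t/4$ forces $\nu<1$ and $t<(4r\ell)^{1/(1-\nu)}\le1$. In that case $r\ell t^\nu\le cr^{1/(1-\nu)}\le cr^{e/2}$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $p\in\operatorname{Sol}(G,b)$, and put $u=S_r(z;w)$ and $u'=S_r(z;w')$. Then*

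$$\|u-u'\|\le r\ell\,\omega(\|w-w'\|),\tag{14}$$

$$\|u-p\|^2\le\|z-p\|^2-\|z-u\|^2+2r\ell\,\|u-w\|\,\omega(\|w-p\|).\tag{15}$$

*Proof.* Test (6) for $u$ at $u'$ and for $u'$ at $u$. Adding and using the monotonicity of $G$ gives

$$\|u-u'\|^2\le r\,[b(u',w)-b(u,w)+b(u,w')-b(u',w')],$$

and (14) follows from (9). Next, add the inequalities

$$\begin{aligned}G(u,p)+b(p,w)-b(u,w)+r^{-1}\langle p-u,u-z\rangle&\ge0,\\ G(p,u)+b(u,p)-b(p,p)&\ge0,\\ b(w,w)-b(w,p)+b(p,p)-b(p,w)&\ge0.\end{aligned}$$

This gives $\langle u-p,u-z\rangle\le r[b(w,w)-b(u,w)-b(w,p)+b(u,p)]$. Now apply (9) and the identity $2\langle u-p,u-z\rangle=\|u-p\|^2+\|u-z\|^2-\|z-p\|^2$. □

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $k\ge2$. There are $c,\bar r>0$, depending only on $k,\nu,\ell$, such that for $0<r\le\bar r$, $z\in H$, and $p\in\operatorname{Sol}(G,b)$, the points in (11) satisfy*

$$\|y_k-y_{k-1}\|\le c\,(\|z-y_k\|+r^{E/2}),\tag{16}$$

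$$\|y_k-p\|^2\le\|z-p\|^2-\tfrac12\|z-y_k\|^2+c\,r^E(1+\|z-p\|^2).\tag{17}$$

*Proof.* Let $r\le\min\{1,1/(4\ell)\}$. Put $s=\|y_1-z\|$, $d_l=\|y_l-y_{l-1}\|$, and $\psi=\|z-y_k\|+r^{E/2}$. Since $y_1\in C$, we have $d_1\le s$, and (14) gives $d_{l+1}\le r\ell\omega(d_l)$. By (13) with $e=E$,

$$d_2+\dots+d_k\le s/3+cr^{E/2}.$$

As $s\le\|z-y_k\|+d_2+\dots+d_k$, each of $s$, $d_k$, and $\|y_{k-1}-z\|$ is at most $c\psi$. This proves (16).

Since $\omega(\kappa t)\le\kappa^\nu\omega(t)$ for $0\le\kappa\le1$, induction also gives $d_{l+1}\le(r\ell)^{\sigma_l}\max\{s^{\nu^l},s\}$. Using $s\le c\psi$, $\psi\ge r^{E/2}$, and $1+\sigma_{k-1}=(2-\nu^{k-1})E/2$, we obtain

$$r\,d_k\le c\,r^{1+\sigma_{k-1}}\,r^{-(1-\nu^{k-1})E/2}\,\psi=c\,r^{E/2}\psi.\tag{18}$$

Apply (15) with $u=y_k$ and $w=y_{k-1}$. Since $\omega(t)\le1+t$, its last term is at most

$$c\,r^{E/2}\psi\,(1+\|z-p\|+\psi)\le\tfrac14\psi^2+c\,r^E(1+\|z-p\|^2)$$

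for small $r$. Finally, $\frac14\psi^2\le\frac12\|z-y_k\|^2+\frac12r^E$. □

Our counterexamples have the form

$$G(x,y)=\langle Mx,y-x\rangle,\qquad b(y,w)=\langle Aw,y\rangle.\tag{19}$$

**Lemma 5.** *Let the data (19) satisfy Assumption 1. Suppose that $h_1,\dots,h_k\in H$ are such that the points $y_l=z+\sum_iX_{li}h_i$, $w_l=z+\sum_iY_{li}h_i$, and $u=z+\sum_l\beta_lh_l$ all lie in $C$, and that*

$$h_l=-r(My_l+Aw_l),\quad l=1,\dots,k.\tag{20}$$

*Then $U_r^{(G,b)}z=u$.*

*Proof.* Since $y_l-z_l=-rX_{ll}(My_l+Aw_l)$, the point $y_l$ satisfies the inequality defining $S_{rX_{ll}}(z_l;w_l)$ with equality. The claim follows from uniqueness, by induction on $l$. □

In particular, let $C=H=\mathbb C$, regarded as a real plane, and let $M,A$ be complex numbers with nonnegative real parts. Then $U_r^{(G,b)}$ is multiplication by

$$R(r)=1-r(M+A)\,\beta^{\mathsf T}(I+rMX+rAY)^{-1}\mathbf 1.\tag{21}$$

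**Lemma 6.** *For every $k$-stage scheme there are $m\in\{1,\dots,k\}$ and $Z_1,\dots,Z_{m-1}\in\{X,Y\}$ such that*

$$\gamma:=\beta^{\mathsf T}(X-Y)Z_{m-1}\cdots Z_1\mathbf 1\ne0.\tag{22}$$

*Proof.* The matrix $W=X-Y$ is triangular with positive diagonal, so it is invertible. By the Cayley–Hamilton theorem, $I$ is a linear combination of $W,\dots,W^k$. Since $\beta^{\mathsf T}\mathbf 1\ne0$, we have $\beta^{\mathsf T}W^m\mathbf 1\ne0$ for some $1\le m\le k$. Now expand $W^{m-1}=(X-Y)^{m-1}$. □

## 3. Main Result

Fix a $k$-stage scheme, and write $U^i_r=U_r^{(G_i,b_i)}$.

> **Algorithm 1: Frozen inertial viscosity algorithm.**
>
> **Initialization:** take $x_0,x_1\in H_1$. For $n\ge1$, compute:
>
> **Step 1.** $t_n=x_n+\theta_n(x_n-x_{n-1})$.
>
> **Step 2.** $z_n=t_n+\lambda_nB^*(U^2_{r_n}-I)Bt_n$ and $u_n=U^1_{r_n}z_n$.
>
> **Step 3.** $v_n=P_C(u_n-\delta_nDu_n)$ and $x_{n+1}=\eta_ng(x_n)+(1-\eta_n)v_n$.

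A *schedule* is a sequence $(\eta_n,r_n)$ with $r_n>0$, $\eta_n\in(0,1)$, $\eta_n\to0$, and $\sum\eta_n=\infty$. We impose the following conditions on the remaining data:

(i) $(G_1,b_1)$ and $(G_2,b_2)$ satisfy Assumptions 1 and 2 with exponent $\nu$, and $\Theta\ne\varnothing$.

(ii) $g:H_1\to H_1$ is a contraction with constant $\alpha\in(0,1)$, and $D$ is $\tau$-inverse strongly monotone.

(iii) $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|=o(\eta_n)$.

(iv) $\{\lambda_n\}$ and $\{\delta_n\}$ lie in compact subintervals of $(0,\|B\|^{-2})$ and $(0,2\tau)$, respectively.

Let $q$ be the unique fixed point of $P_\Theta g$. We call a schedule *$\nu$-admissible* for the scheme if $x_n\to q$ in norm for every run of Algorithm 1 satisfying (i)–(iv).

**Theorem 1.** *Let $k\ge2$, $\nu\in(0,1]$, and $E=E(k,\nu)$. Every schedule with $r_n^E=o(\eta_n)$ and $\eta_n=o(r_n^2)$ is $\nu$-admissible for the substitution scheme (11).*

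*Proof.* Since $r_n\to0$, Lemma 4 applies for large $n$, and we consider only such $n$. Steps 3 and 4 follow the argument for exact resolvents in [10]. Put $a_n=\|x_n-q\|^2$, $s_n=(U^2_{r_n}-I)Bt_n$, and

$$\Delta_n=\|s_n\|^2+\|z_n-u_n\|^2+\|u_n-v_n\|^2.$$

*Step 1.* We show that there are $c_1>0$ and nonnegative $\varepsilon_n\to0$ with

$$\|v_n-q\|^2\le a_n-c_1\Delta_n+\varepsilon_n\eta_n(1+a_n).\tag{23}$$

Inequality (17) in $H_2$ gives $2\langle s_n,Bt_n-Bq\rangle\le-\frac32\|s_n\|^2+cr_n^E(1+\|t_n-q\|^2)$. As $\lambda_n\|B\|^2\le1$, it follows that

$$\|z_n-q\|^2\le\|t_n-q\|^2-\tfrac{\lambda_n}2\|s_n\|^2+cr_n^E(1+\|t_n-q\|^2).$$

In particular, $1+\|z_n-q\|^2\le c(1+\|t_n-q\|^2)$. Hence (17) in $H_1$ gives

$$\|u_n-q\|^2\le\|z_n-q\|^2-\tfrac12\|z_n-u_n\|^2+cr_n^E(1+\|t_n-q\|^2).$$

Put $d_n=\delta_n(Du_n-Dq)$. Since $q=P_C(q-\delta_nDq)$ and $P_C$ is firmly nonexpansive,

$$\begin{aligned}\|v_n-q\|^2&\le\|u_n-q\|^2-\Big(\frac{2\tau}{\delta_n}-1\Big)\|d_n\|^2-\|u_n-v_n-d_n\|^2\\&\le\|u_n-q\|^2-\Big(1-\frac{\delta_n}{2\tau}\Big)\|u_n-v_n\|^2.\end{aligned}$$

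By (iii), $\|t_n-q\|^2\le a_n+o(\eta_n)(1+a_n)$. These estimates, (iv), and $r_n^E=o(\eta_n)$ yield (23).

*Step 2.* We show that $\{x_n\}$ is bounded. By convexity, $\|g(x_n)-q\|^2\le\alpha a_n+\|g(q)-q\|^2/(1-\alpha)$. Once $\varepsilon_n\le(1-\alpha)/2$, inequality (23) gives

$$a_{n+1}\le\eta_n\|g(x_n)-q\|^2+(1-\eta_n)\|v_n-q\|^2\le\Big(1-\frac{1-\alpha}2\eta_n\Big)a_n+c\eta_n.$$

So $\{a_n\}$ is bounded. By Step 1, so are $\{t_n\}$, $\{z_n\}$, $\{u_n\}$, and $\{v_n\}$.

*Step 3.* Suppose that $\Delta_n=O(\eta_n)$ and $x_{n+1}\rightharpoonup p$ along a subsequence. We show that $p\in\Theta$, taking all limits along this subsequence.

We have $\Delta_n^{1/2}/r_n\to0$ and $x_{n+1}-v_n\to0$. Thus $v_n,u_n,z_n,t_n\rightharpoonup p$, and $p\in C$. Write $u_n=S_{r_n}(z_n;w_n)$, where $w_n$ is the penultimate point in (11). By (16), $w_n\rightharpoonup p$. For $y\in C$,

$$G_1(u_n,y)+b_1(y,w_n)-b_1(u_n,w_n)\ge-r_n^{-1}\langle y-u_n,u_n-z_n\rangle\longrightarrow0.$$

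Assumption 1 now gives (2). The same argument, applied to $Bt_n\rightharpoonup Bp$ with $s_n/r_n\to0$, gives $Bp\in Q$ and (3).

Finally, $\langle v_n-u_n+\delta_nDu_n,y-v_n\rangle\ge0$ for $y\in C$. Therefore $\liminf\langle Du_n,y-u_n\rangle\ge0$, and monotonicity gives $\langle Dy,y-p\rangle\ge0$. Replace $y$ by $p+t(y-p)$, divide by $t$, and let $t\downarrow0$ to obtain (1).

*Step 4.* We show that $a_n\to0$. From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (23),

$$\begin{aligned}a_{n+1}&\le\eta_n\alpha a_n+(1-\eta_n)\|v_n-q\|^2+2\eta_n\langle g(q)-q,x_{n+1}-q\rangle\\&\le(1-(1-\alpha)\eta_n)a_n+\eta_n\chi_n,\end{aligned}$$

where

$$\chi_n=2\langle g(q)-q,x_{n+1}-q\rangle+\varepsilon_n(1+a_n)-c_1(1-\eta_n)\Delta_n/\eta_n.$$

Suppose that $\chi_n\ge c>0$ along a subsequence. Then $\Delta_n=O(\eta_n)$ along it. By Step 3, a further subsequence satisfies $x_{n+1}\rightharpoonup p\in\Theta$. Along that one, $\limsup\chi_n\le2\langle g(q)-q,p-q\rangle\le0$, a contradiction. Thus $\limsup\chi_n\le0$, and Lemma 2 completes the proof. □

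We now turn to the lower bound.

**Theorem 2.** *Fix any $k$-stage scheme with $k\ge1$, let $\nu\in(0,1]$, and put $E=E(k,\nu)$. A schedule is not $\nu$-admissible in each of the following cases.*

*(a) $r_n^2=O(\eta_n)$.*

*(b) $r_n\asymp n^{-\zeta}$ for some $\zeta>0$, $\inf_n n\eta_n>0$, and $\eta_n=O(r_n^E)$.*

*(c) $0<\inf_nr_n\le\sup_nr_n<\infty$.*

*In case (c), one can have $\|x_n\|\to\infty$ with $C=H_1=\mathbb R^2$, $D=0$, and bilinear $G_1,b_1$ of arbitrarily small norm.*

*Proof.* In all three examples we take

$$H_2=Q=H_1,\quad B=I,\quad G_2=b_2=0,\quad\theta_n=0,\quad\lambda_n=\tfrac12,\quad\delta_n=\tau=1.$$

The bifunctions $G_1,b_1$ have the form (19). We let $D=I-P_V$, where $V$ is a closed convex cone with $P_V(C)\subset C$. Then $U_r^2=I$, $\Omega=C\cap V$, and Algorithm 1 reads

$$x_{n+1}=\eta_ng(x_n)+(1-\eta_n)P_VU^1_{r_n}x_n.\tag{24}$$

*Case (a).* We adapt [10, Example 5.2]. Take $C=H_1=\mathbb C$, $M=\mathrm i$, $A=0$, $V=[0,\infty)$, $g\equiv1$, and $x_1=0$. Then $\Theta=\{0\}$ and $x_n\ge0$. By (21), $\operatorname{Re}R(r)=1+O(r^2)$ as $r\to0$. For large $n$,

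$$x_{n+1}\ge\eta_n+(1-\eta_n)(1-cr_n^2)x_n\ge x_n+\eta_n(1-cx_n).$$

If $x_n\to0$, then eventually $x_{n+1}\ge x_n+\eta_n/2$, which is impossible.

*Case (b).* Take $m$, $Z_i$, and $\gamma$ from Lemma 6. Put $E'=E(m,\nu)\le E$ and $\rho_j=2^{-j\zeta}$ for $j\ge1$. There is $\kappa\ge1$ such that

$$\kappa^{-1}\le r_n/\rho_j\le\kappa,\qquad\kappa^{-1}2^{-j}\le\eta_n\le\kappa\rho_j^{E'}\qquad(2^{j-1}\le n<2^{j+1}).\tag{25}$$

Choose $K\in\mathbb R$, of the same sign as $\gamma$ and large in modulus, so that

$$K\gamma s^{m+1}-(\beta^{\mathsf T}X\mathbf 1)s^2\ge N+1\quad\text{for all }s\in[\kappa^{-1},\kappa],\qquad N:=2\kappa+32\kappa^3.\tag{26}$$

We construct one block for each scale $\rho_j$. In it, a small residual travels along a chain of $m$ coordinates and returns as an outward drift that the scheme fails to cancel.

*Step 1. Construction.* Define $\pi_1=E'/2$ and $\pi_{i+1}=1+\nu\pi_i$ for $i<m$. Then

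$$\pi_{i+1}-\pi_i=\nu^{i-1}\big(1-(1-\nu)\pi_1\big)>0,\qquad1+\pi_m=1+\sigma_{m-1}+\nu^{m-1}\pi_1=E',$$

and $\pi_1\ge1$. The numbers $\epsilon_{j,i}=\rho_j^{\pi_i}$ therefore satisfy

$$\epsilon_{j,i}\le\rho_j,\quad\epsilon_{j,i+1}=\rho_j\epsilon_{j,i}^\nu,\quad\lim_{j\to\infty}\frac{\epsilon_{j,i+1}}{\epsilon_{j,i}}=0,\quad\rho_j\epsilon_{j,m}=\epsilon_{j,1}^2=\rho_j^{E'}.\tag{27}$$

Let $H_1$ have the orthonormal basis $\{f_{j,1},\dots,f_{j,m},e_j:j\ge1\}$. We call the span of the vectors with index $j$ the $j$th block. Put

$$C=\{x\in H_1:|\langle x,f_{j,i}\rangle|\le\epsilon_{j,i},\ |\langle x,e_j\rangle|\le1\text{ for all }i,j\}.$$

Let $V$ be the closed convex cone generated by the $e_j$. Then $P_V(C)\subset C$.

For orthonormal $u,v$, let $[u,v]$ be the skew-adjoint operator that sends $u$ to $v$, sends $v$ to $-u$, and vanishes on $\{u,v\}^\perp$. For $i<m$, put $F_{j,i}=-\epsilon_{j,i}^{\nu-1}[f_{j,i},f_{j,i+1}]$. Define

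$$\begin{aligned}M_j&=\sum_{i:\,Z_i=X}F_{j,i}-K[f_{j,m},e_j]+\frac{\epsilon_{j,1}}{\rho_j}[f_{j,1},e_j],\\ A_j&=\sum_{i:\,Z_i=Y}F_{j,i}+K[f_{j,m},e_j].\end{aligned}\tag{28}$$

On $C$, let $M=\sum_jM_j$ and $A=\sum_jA_j$. Finally, take $x_1=0$ and

$$g(x)=\sum_j2^{-j}e_j+\frac12\sum_j\langle x,e_j\rangle e_{j+1}.$$

This is a contraction with $g(V)\subset V$, so $x_n\in V$ for all $n\ge1$.

*Step 2. Verification of the hypotheses.* Let $w,w'\in C$ and $h=\|w-w'\|$. If $\nu<1$, then, because $\epsilon_{j,i}$ is geometric in $j$,

$$\sum_j\|F_{j,i}(w-w')\|\le\sum_{j:\,\epsilon_{j,i}\ge h}\epsilon_{j,i}^{\nu-1}h+3\sum_{j:\,\epsilon_{j,i}<h}\epsilon_{j,i}^\nu\le ch^\nu.$$

If $\nu=1$, then $\sum_jF_{j,i}$ is a bounded operator. The other terms of (28) sum to bounded operators in either case. Hence $M$ and $A$ map $C$ into $H_1$, and Assumption 2 holds.

The blocks are skew-adjoint, so the monotonicity of $G_1$ and the skew-symmetry of $b_1$ hold with equality. Moreover,

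$$G_1(x,y)=\sum_j\langle M_jx,y\rangle,\qquad b_1(y,w)=\sum_j\langle A_jw,y\rangle.$$

The $j$th terms are polynomials in finitely many coordinates and are bounded by $c\rho_j$ on $C\times C$. Both series thus converge uniformly, and their sums are weakly continuous and affine in each variable. This gives Assumption 1.

If $p\in C\cap V$ solves (2), testing at $y=p+\epsilon_{j,1}f_{j,1}$ gives $\langle p,e_j\rangle\le0$ for every $j$. Since $0$ is a solution, $\Theta=\{0\}$ and $q=0$.

*Step 3. The scheme on one block.* Fix $j$, and omit it from the notation. Let $z=xe$ with $x\ge0$, and let $r=s\rho$ with $s\in[\kappa^{-1},\kappa]$. Since $(M+A)e=-(\epsilon_1/\rho)f_1$, system (20) becomes

$$h_l+r\sum_i(X_{li}M+Y_{li}A)h_i=sx\epsilon_1f_1.$$

Define $\Lambda f_i=\epsilon_if_i$ and $\Lambda e=\rho^{E'}e$. The vectors $h_l=x\Lambda\varphi_l$ solve this system provided that

$$\varphi_l+s\sum_i(X_{li}\widetilde M+Y_{li}\widetilde A)\varphi_i=sf_1,\tag{29}$$

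where a tilde denotes the rescaling $T\mapsto\rho\Lambda^{-1}T\Lambda$. By (27), the rescaled terms of (28) act as follows:

$$\begin{array}{lll}F_i:&f_i\mapsto-f_{i+1},&f_{i+1}\mapsto(\epsilon_{i+1}/\epsilon_i)^2f_i;\\ {[f_m,e]}:&f_m\mapsto e,&e\mapsto-\rho^2f_m;\\ (\epsilon_1/\rho)[f_1,e]:&f_1\mapsto e,&e\mapsto-\epsilon_1^2f_1.\end{array}$$

All coefficients in the last column tend to zero as $j\to\infty$.

Let $\varphi^{(i)},\varphi^{(e)}\in\mathbb R^k$ collect the $f_i$-coordinates and the $e$-coordinates of $\varphi_1,\dots,\varphi_k$. The limit of (29) is

$$\begin{gathered}\varphi^{(1)}=s\mathbf 1,\qquad\varphi^{(i+1)}=sZ_i\varphi^{(i)}\quad(i<m),\\ \varphi^{(e)}=-sX\varphi^{(1)}+sK(X-Y)\varphi^{(m)}.\end{gathered}$$

This triangular system is nonsingular for every $s$, and by (22) its solution satisfies

$$\beta^{\mathsf T}\varphi^{(e)}=K\gamma s^{m+1}-(\beta^{\mathsf T}X\mathbf 1)s^2.$$

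By continuity of matrix inversion, the solutions of (29) converge to it uniformly in $s\in[\kappa^{-1},\kappa]$. For all large $j$ they are therefore uniformly bounded and, by (26), satisfy $\beta^{\mathsf T}\varphi^{(e)}\ge N$.

It follows that the points $y_l,w_l,u$ of Lemma 5 have $f_i$-coordinates of modulus at most $cx\epsilon_i$ and $e$-coordinates of modulus at most $cx$. So they lie in the $j$th factor of $C$ whenever $x\le\bar x$, for some $\bar x>0$ independent of $j$ and $s$.

The set $C$ is a product, and $M,A$ are block diagonal. Testing (6) at points that differ from its solution in one block only shows that frozen resolvents act blockwise. So does $P_C$, and hence so does $U_r^1$. Lemma 5, applied in the $j$th block, now gives

$$\langle U^1_rz,e_j\rangle\ge(1+N\rho_j^{E'})\langle z,e_j\rangle\tag{30}$$

whenever $j$ is large, $r/\rho_j\in[\kappa^{-1},\kappa]$, $z\in V$, and $\langle z,e_j\rangle\le\bar x$.

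*Step 4. Failure of strong convergence.* Suppose that $x_n\to0$, and write $x_{n,j}=\langle x_n,e_j\rangle\ge0$. Let $j$ be large and $2^{j-1}\le n<2^{j+1}$. Then (30) applies to $z=x_n$ and $r=r_n$. Since $\eta_n\le1/2$, (25) gives

$$(1-\eta_n)(1+N\rho_j^{E'})\ge1+16\kappa^3\rho_j^{E'}\ge1+16\kappa2^{-j}.\tag{31}$$

Hence, by (24),

$$x_{n+1,j}\ge(1+16\kappa2^{-j})\,x_{n,j}+\tfrac12\eta_n\,x_{n,j-1}.\tag{32}$$

Put $a_j=x_{2^j,j}$. The constant term of $g$ ensures that $a_j\ge\eta_{2^j-1}2^{-j}>0$. By (32) and Bernoulli's inequality,

$$x_{2^j+i,\,j}\ge16\kappa2^{-j}\,i\,a_j\qquad(0\le i<2^j).$$

On the same range of times, (32) also holds for the block $j+1$. Summing it yields

$$a_{j+1}\ge\frac{2^{-j}}{2\kappa}\sum_{i=0}^{2^j-1}16\kappa2^{-j}\,i\,a_j\ge2a_j.$$

Thus $a_j\to\infty$, contradicting $x_n\to0$.

*Case (c).* We use a pair of planar rotations, as Shehu [16] does for reflection splittings. Take $C=H_1=V=\mathbb C$, $g=0$, $x_1=1$, and

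$$A=\mathrm i\mu,\qquad M=\mathrm i(\epsilon-\mu),\qquad\mu>0,\quad\epsilon\in\mathbb R\setminus\{0\}.$$

Then $D=0$ and $\Theta=\{0\}$. Let $J\subset(0,\infty)$ be a compact interval containing every $r_n$, and put

$$\Phi(w)=\beta^{\mathsf T}\big(I-w(X-Y)\big)^{-1}\mathbf 1.$$

For fixed $\mu$, formula (21) gives $R(r)=1-\mathrm ir\epsilon\,\Phi(\mathrm ir\mu)+O(\epsilon^2)$ uniformly on $J$. Hence

$$|R(r)|^2=1+2r\epsilon\operatorname{Im}\Phi(\mathrm ir\mu)+O(\epsilon^2).\tag{33}$$

The real rational function $\Phi$ satisfies $\Phi(0)\ne0=\Phi(\infty)$, so it has a pole. All its poles are among the positive numbers $1/X_{ll}$. Therefore $\Phi$ is not even, and

$$\operatorname{Im}\Phi(\mathrm it)=\frac{\Phi(\mathrm it)-\Phi(-\mathrm it)}{2\mathrm i}$$

is a nonzero rational function of $t\in\mathbb R$. It has a constant nonzero sign on some interval $(0,t_0)$.

Take any $\mu<t_0/\max J$, and then any sufficiently small $\epsilon$ of that sign. By (33), $|R(r)|\ge1+c$ on $J$. Since $|x_{n+1}|=(1-\eta_n)|R(r_n)||x_n|$ and $\eta_n\to0$, we conclude that $|x_n|\to\infty$. □

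Together, the two theorems have the following consequences.

**Corollary 1.** *Let $k\ge1$ and $\nu\in(0,1]$. For a schedule with $\eta_n\asymp n^{-\xi}$ and $r_n\asymp n^{-\zeta}$, where $0<\xi\le1$ and $\zeta\ge0$, the following are equivalent.*

1. *The schedule is $\nu$-admissible for some $k$-stage scheme.*
2. *The schedule is $\nu$-admissible for the $k$-stage substitution scheme.*
3. *$2\zeta<\xi<E(k,\nu)\zeta$.*

*Proof.* The third statement forces $k\ge2$ and implies the second by Theorem 1. The second implies the first. If the third fails, then $\xi\le2\zeta$, or $\xi\ge E\zeta>0$, or $\zeta=0$. These fall under cases (a), (b), and (c) of Theorem 2, respectively. □

**Corollary 2.** *If Assumption 2 is removed from (i), then no scheme and no schedule of the form in Corollary 1 guarantee $x_n\to q$.*

*Proof.* Such a schedule would be $\nu$-admissible for every $\nu\in(0,1)$. This requires $2\zeta<\xi<\zeta(2-\nu)/(1-\nu)$ for all such $\nu$, which fails as $\nu\downarrow0$. □

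The barrier $E$ depends on the interaction of $G_i$ with $b_i$. Call $G$ *3-cyclically monotone* if $G(x,y)+G(y,z)+G(z,x)\le0$ for all $x,y,z$, as is the case for $G=0$. For such $G$, the usual extragradient estimate (compare [4, 6]) gives a wider range.

**Proposition 1.** *Assume (i)–(iv), and let $G_1,G_2$ be 3-cyclically monotone. Let $e>0$ and $(1-\nu)e\le2$. If the schedule satisfies $r_n^e=o(\eta_n)$ and $\eta_n=o(r_n^2)$, then Algorithm 1 with the two-stage substitution scheme converges strongly to $q$.*

*Proof.* Let $y_0,y_1,y_2$ be as in (11), and let $p\in\operatorname{Sol}(G,b)$. Put $s=\|y_1-z\|$ and $d=r\ell\omega(s)$. Test (6) for $y_2$ at $p$ and for $y_1$ at $y_2$. Add the inequality $G(p,y_1)+b(y_1,y_1)-b(p,y_1)\ge0$, which follows from skew-symmetry. Cyclic monotonicity and (9) give

$$\begin{aligned}\|y_2-p\|^2&\le\|z-p\|^2-s^2-\|y_2-y_1\|^2+2d\|y_2-y_1\|\\&\le\|z-p\|^2-s^2+d^2.\end{aligned}$$

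By (14), $\|z-y_2\|\le s+d$. By (13), $d\le s/4+cr^{e/2}$ for small $r$, so $d^2+\frac12(s+d)^2\le s^2+cr^e$. Thus (17) holds with $e$ in place of $E$. Since (16) is still available, the proof of Theorem 1 applies. □

For $\nu<1$ one may take $e=2/(1-\nu)$, which exceeds $E(k,\nu)$ for every $k$.

*Remark 1.* In Theorem 2(b), a constant $g$ suffices if $\zeta E<1$. Omit the second sum in the definition of $g$. Then (31) gives $x_{2^{j+1},j}\ge\kappa^{-1}4^{-j}(1+\rho_j^{E'})^{2^j}\to\infty$, again a contradiction.

*Remark 2.* If $\beta^{\mathsf T}\mathbf 1=0$, no schedule with bounded $r_n$ is admissible. For $A=0$, formula (21) gives either $R\equiv1$ or $R(r)=1+a(rM)^p+O(|rM|^{p+1})$, with real $a\ne0$ and $p\ge2$. Take $M=1$ in the first case. In the second, take a small $M\ne0$ of argument $0$ if $a>0$ and of argument $\pi/p$ if $a<0$. Then $\operatorname{Re}R(r_n)\ge1$. With the other data of case (a), $x_{n+1}\ge\eta_n+(1-\eta_n)x_n$, so $x_n\not\to0=q$.

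## 4. Numerical Illustration

All values in this section are obtained from closed formulas. Table 1 shows that for $\nu=1$ each new stage raises the barrier by $2$, whereas for $\nu<1$ it saturates at $(2-\nu)/(1-\nu)$.

Table 1: The exponent $E(k,\nu)$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $\nu=1/4$ | 2 | 16/7 | 72/31 | 296/127 | 7/3 |
| $\nu=1/2$ | 2 | 8/3 | 20/7 | 44/15 | 3 |
| $\nu=1$ | 2 | 4 | 6 | 8 | $\infty$ |

For instance, with $\eta_n=1/(n+1)$, $r_n=n^{-\zeta}$, and two stages, the exact range is $1/4<\zeta<1/2$ for $\nu=1$, and $3/8<\zeta<1/2$ for $\nu=1/2$.

**Example 1.** In the setting of case (c), take $A=\mathrm i/2$, $M=-2\mathrm i/5$, $r_n=1$, and $\eta_n=1/(n+1)$. The implicit resolvent in (4) is multiplication by a number of squared modulus $100/101$. Two substitutions give instead

$$R=\frac{3375-390\,\mathrm i}{3364},\qquad|R|^2=\frac{13725}{13456}>1.$$

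In both cases, $|x_n|$ is the $(n-1)$st power of the modulus divided by $n$. Table 2 lists some values.

Table 2: The error $|x_n-q|$ in Example 1.

| $n$ | 10 | 100 | 500 | 1000 |
|---|---|---|---|---|
| Implicit resolvent | $9.56\cdot10^{-2}$ | $6.11\cdot10^{-3}$ | $1.67\cdot10^{-4}$ | $6.94\cdot10^{-6}$ |
| Two substitutions | $1.09\cdot10^{-1}$ | $2.66\cdot10^{-2}$ | $2.79\cdot10^{-1}$ | $19.7$ |

For the frozen iteration, $|x_{101}-x_{100}|^2\approx9.4\cdot10^{-6}$. It therefore passes the stopping test $\|x_{n+1}-x_n\|^2<10^{-5}$ used in [2], although the sequence is unbounded.

## 5. Conclusion

Under a mixed Hölder condition of order $\nu$, each implicit resolvent in the algorithm of [2] can be replaced by $k\ge2$ frozen ones, provided that the schedule satisfies (8). For power schedules this range is exact, and no other $k$-stage scheme with fixed coefficients enlarges it. Without the Hölder condition, no power schedule works for the whole class. With or without it, no such scheme works on the whole class when the resolvent parameters are bounded away from zero and infinity. We have not determined the optimal range for schemes with memory or adaptive coefficients, or whether the exponent in Proposition 1 is sharp.
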